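# Adversarially Robust Hypothesis Testing by Clipping a Difference of Distribution Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we give a short proof of Jin and Lai's solution of the minimax testing problem in which an adversary, knowing the true hypothesis, moves the sample by at most δ positions. As in their work, the Bayesian decision regions before the attack are two intervals. We write down an optimal attack with one maximum and one minimum of cumulative distribution functions. The attack clips the difference of the two distribution functions at a constant level, which makes its optimality immediate. Clipping at a running maximum instead proves their recursion, for every feasible initial value. No minimax theorem, duality theorem or successive optimization over sets of attacks is needed.**

***Index Terms*—adversarial robustness, minimax hypothesis testing, least favorable distributions, quantile coupling**

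## I. Introduction

Small deliberate changes to the input can make an accurate classifier fail [1]. This raises the question of how much error such changes force on every classifier. Jin and Lai [2] studied it as a game between a decision maker and an adversary of limited amplitude on a finite ordered alphabet. They solved the game when the two probability mass functions (PMFs) cross once. Their argument, given in outline, obtains a saddle point from the minimax theorem. It then passes through two chains of upper bounds, checking at each symbol whether the current bound is achievable and narrowing the set of attacks accordingly. The outcome is a recursion for the optimal value [2, Theorem 1].

Our aim is a direct proof of this result. The main alternative approach is optimal transport. Bhagoji, Cullina and Mittal [3] and Pydi and Jog [4] express the minimax error for general distributions as a transport cost. That approach uses a duality theorem and leaves a transport problem to solve, which [4] does for normal, uniform and triangular distributions. García Trillos and Murray [5] construct couplings for smooth densities and small amplitudes. Frank [6] uses duality and a regularity theory to bound the number of components of optimal decision regions for a class of continuous distributions. The problem of [2] is also solved in the journal paper [7]. Its full text was not available to us, and we claim no priority for the value of the game or for the upper bound in Section III.

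Our contribution is an explicit attack, formula (6) below. The PMFs cross once exactly when the difference of their cumulative distribution functions (CDFs) first rises and then falls, and the height of the peak then determines the Bayesian error. Our attack cuts off the top of this peak and leaves the rest of the difference unchanged. It is built from maxima and minima of nondecreasing functions, so no mass has to be tracked from symbol to symbol.

The only tool is the classical quantile coupling, which is used for bounded displacements in [4] and [8, Lemma 7.1]. We prove the form we need. Maximal gaps between shifted CDFs are familiar from sharp bounds on the distribution of a sum with given marginals [9]. Clipping is applied to likelihood ratios in Huber's robust test [10], and to differences of quantile functions in fair regression [11].

Section II describes the model, and Section III proves an upper bound on the error. Section IV constructs the optimal adversary and derives the recursion of [2]. Section V gives examples, and Section VI concludes.

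## II. Problem Formulation

Let $X$ take values in $\{1,\dots,n\}$, with PMF $\boldsymbol p_k$ under $\mathcal H_k$, $k=0,1$. The hypotheses are equally likely. Fix an integer $\delta\ge1$. An *attack* is a pair $(\boldsymbol A,\boldsymbol B)$ of $n\times n$ stochastic matrices with $a_{i,j}=b_{i,j}=0$ for $|i-j|>\delta$. It turns $X$ into $X'$, using $\boldsymbol A$ under $\mathcal H_0$ and $\boldsymbol B$ under $\mathcal H_1$. The PMFs of $X'$ are thus $\boldsymbol q_0=\boldsymbol p_0\boldsymbol A$ and $\boldsymbol q_1=\boldsymbol p_1\boldsymbol B$. We call an attack *directed* if $X'\ge X$ under $\mathcal H_0$ and $X'\le X$ under $\mathcal H_1$.

A decision rule $\boldsymbol t\in[0,1]^n$ selects $\mathcal H_1$ with probability $t_i$ when $X'=i$. Its error probability $P_E$ satisfies

$$2P_E(\boldsymbol A,\boldsymbol B,\boldsymbol t)=\sum_{i}\big[t_iq_{0,i}+(1-t_i)q_{1,i}\big]=1-\sum_{i}(1-t_i)(q_{0,i}-q_{1,i}).\tag{1}$$

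The problem is to find $\min_{\boldsymbol t}\max_{(\boldsymbol A,\boldsymbol B)}P_E$ and optimal strategies for both players.

Let $P_k$ and $Q_k$ be the CDFs of $\boldsymbol p_k$ and $\boldsymbol q_k$. They are defined on all integers, with value $0$ for $j\le0$ and value $1$ for $j\ge n$. Define

$$d(j)=P_0(j)-P_1(j),\qquad e(j)=Q_0(j)-Q_1(j),$$

$$g(j)=P_0(j-\delta)-P_1(j+\delta),\qquad \Delta=\max_{j\in\mathbb Z}g(j).$$

Since $g(j)=0$ for $j\le-\delta$ and $g(j)\le0$ outside $\{1,\dots,n\}$, we have $\Delta=\max\{0,g(1),\dots,g(n)\}$.

## III. Saddle Point Analysis

In this section, we express the amplitude constraint through CDFs and obtain one of the two saddle point inequalities.

**Lemma 1:** Every attack satisfies $e\ge g$. Moreover, any two CDFs $Q_0,Q_1$ on $\{1,\dots,n\}$ with

$$P_0(j-\delta)\le Q_0(j)\le P_0(j),\qquad P_1(j)\le Q_1(j)\le P_1(j+\delta)\tag{2}$$

for all $j$ are produced by a directed attack.

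*Proof:* The bound $|X'-X|\le\delta$ gives $Q_0(j)\ge P_0(j-\delta)$ and $Q_1(j)\le P_1(j+\delta)$. Hence $e\ge g$.

For the second claim, take $U$ uniform on $(0,1)$ and set

$$X=\min\{j:P_0(j)\ge U\},\qquad X'=\min\{j:Q_0(j)\ge U\}.$$

These have CDFs $P_0$ and $Q_0$. By (2), $P_0(X')\ge Q_0(X')\ge U$ and $Q_0(X+\delta)\ge P_0(X)\ge U$, so $X\le X'\le X+\delta$. Let $\boldsymbol A$ be the conditional law of $X'$ given $X$, leaving symbols of probability zero fixed. The same construction for $P_1,Q_1$ gives $X'\le X\le X'+\delta$ and defines $\boldsymbol B$. ∎

Choose an integer $j^*$ with $g(j^*)=\Delta$, and let $\boldsymbol t^*$ select $\mathcal H_1$ exactly when $X'>j^*$. By (1) and Lemma 1, every attack satisfies

$$2P_E(\boldsymbol A,\boldsymbol B,\boldsymbol t^*)=1-e(j^*)\le1-\Delta.\tag{3}$$

To obtain a saddle point, it remains to find an attack with

$$2P_E(\boldsymbol A^*,\boldsymbol B^*,\boldsymbol t)\ge1-\Delta\quad\text{for every }\boldsymbol t.\tag{4}$$

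## IV. Derivation of the Optimal Adversary

From now on we make the assumption of [2]:

$$p_{0,i}\ge p_{1,i}\ \text{ on }R_0=\{1,\dots,m\},\qquad p_{0,i}\le p_{1,i}\ \text{ on }R_1=\{m+1,\dots,n\}.\tag{5}$$

Equivalently, $d$ is nondecreasing up to $m$ and nonincreasing from $m$ on. Ties and zero probabilities are allowed.

Both steps below use the following construction.

**Lemma 2:** Let $w:\mathbb Z\to[0,\infty)$ satisfy $w\ge g$, and suppose that $w(j)$ and $P_0(j-\delta)-w(j)$ are nondecreasing in $j$. Then some directed attack produces

$$\begin{aligned}Q_1(j)&=\max\{P_1(j),\ P_0(j-\delta)-w(j)\},\\ Q_0(j)&=\min\{P_0(j),\ Q_1(j)+w(j)\},\end{aligned}\tag{6}$$

and for this attack $e=\min\{d,w\}$.

*Proof:* Both functions are nondecreasing, equal $0$ for $j\le0$, and equal $1$ for $j\ge n$. Hence they are CDFs. In (2), the bounds $Q_1\ge P_1$ and $Q_0\le P_0$ hold by definition. The bound $Q_1(j)\le P_1(j+\delta)$ follows from $w\ge g$, and $Q_0(j)\ge P_0(j-\delta)$ follows from $Q_1(j)+w(j)\ge P_0(j-\delta)$. Thus Lemma 1 applies. Finally,

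$$\begin{aligned}e(j)&=\min\{P_0(j)-Q_1(j),\ w(j)\}\\&=\min\{d(j),\ P_0(j)-P_0(j-\delta)+w(j),\ w(j)\},\end{aligned}$$

and the middle term is at least $w(j)$. ∎

### A. Step 1: Solving the minimax problem

**Theorem 1:** Under (5), let $(\boldsymbol A^*,\boldsymbol B^*)$ be the attack of Lemma 2 with $w\equiv\Delta$. Then $(\boldsymbol A^*,\boldsymbol B^*,\boldsymbol t^*)$ is a saddle point, and

$$\min_{\boldsymbol t}\max_{(\boldsymbol A,\boldsymbol B)}P_E=\max_{(\boldsymbol A,\boldsymbol B)}\min_{\boldsymbol t}P_E=\frac{1-\Delta}{2}.$$

*Proof:* Like $d$, the function $e=\min\{d,\Delta\}$ is nondecreasing up to $m$ and nonincreasing afterwards. Hence $q_{0,i}\ge q_{1,i}$ on $R_0$ and $q_{0,i}\le q_{1,i}$ on $R_1$. By (1), every rule has $2P_E\ge1-e(m)\ge1-\Delta$. This is (4), which together with (3) proves the theorem. ∎

This completes the solution of the game. In particular, $\boldsymbol t^*$ is a Bayesian test for the attacked PMFs.

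### B. Step 2: Recovering the recursion

Theorem 1 of [2] also determines certain intermediate optima, for any prescribed amount of mass moved between $R_0$ and $R_1$. They are no longer needed to solve the game, but Lemma 2 gives them as well.

Call an attack *admissible* if it is directed and $q_{0,i}\ge q_{1,i}$ on $R_0$. For such an attack, the mass entering $[1,m]$ under $\mathcal H_1$ and the mass leaving $[1,j]$ under $\mathcal H_0$ are

$$I_{1,m}=Q_1(m)-P_1(m),\qquad O_{0,j}=P_0(j)-Q_0(j),\quad m\le j\le n.\tag{7}$$

The quantities maximized in [2, Section IV-B] are

$$h_j=I_{1,m}+\sum_{i=m+1}^{j}\big(\min\{q_{0,i},q_{1,i}\}-p_{0,i}\big)+O_{0,j},\qquad m\le j\le n.$$

Let $H_j(F)$ be the maximum of $h_j$ over admissible attacks with $h_m=F$. In [2], $F$ and $H_j(F)$ are written $F'_m$ and $H'_j$.

Write $x^+=\max\{x,0\}$. Substituting (7) and $\min\{x,y\}=x-(x-y)^+$ gives

$$h_m=d(m)-e(m),\qquad h_j=h_m-\sum_{i=m+1}^{j}(q_{0,i}-q_{1,i})^+.\tag{8}$$

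**Theorem 2:** Under (5), the values of $h_m$ over admissible attacks form the interval $[0,F^*]$, where $F^*=d(m)-\max_{i\in\mathbb Z,\,i\le m}g(i)$. For every $F$ in this interval, $H_m(F)=F$ and

$$H_{j+1}(F)=\min\{H_j(F),\ d(m)-g(j+1)\},\qquad m\le j<n.\tag{9}$$

A single admissible attack attains all of $H_m(F),\dots,H_n(F)$. For $F=F^*$, this attack is optimal in the game.

With $p_{k,i}=0$ outside $\{1,\dots,n\}$, the second term in (9) equals

$$\sum_{i=j-\delta+2}^{j}p_{0,i}-\sum_{i=m+1}^{j}p_{0,i}+\sum_{i=m+1}^{j+\delta+1}p_{1,i}.$$

Thus (9) is the recursion of [2, Theorem 1], and the last assertion is [2, Lemma 4]. Because one attack attains all the maxima, the values do not change if each maximization is restricted to the maximizers of the preceding ones.

*Proof:* An admissible attack has $e(m)\ge e(i)\ge g(i)$ for $i\le m$, and the masses in (7) are nonnegative. Hence $0\le h_m\le F^*$. Fix $F\in[0,F^*]$ and put

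$$c=d(m)-F,\qquad w(j)=\max\Big\{c,\ \max_{i\le j}g(i)\Big\}.$$

Then $0\le c\le d(m)$ and $w(m)=c$. We show that $F$ is attained and that $H_j(F)=d(m)-w(j)$, which implies (9).

*Upper bound.* Take an admissible attack with $h_m=F$. For $m\le s\le j$, (8) and Lemma 1 give

$$h_j\le F-\sum_{i=m+1}^{s}(q_{0,i}-q_{1,i})=d(m)-e(s)\le d(m)-g(s).\tag{10}$$

Also $h_j\le F=d(m)-c$. Therefore $h_j\le d(m)-w(j)$.

*Achievability.* The function $w$ is nonnegative, nondecreasing and at least $g$. The function $P_0(j-\delta)-w(j)$ could decrease only at a step where $w(j)>w(j-1)$. At such a step $w(j)=g(j)$, and so

$$P_0(j-\delta)-w(j)=P_1(j+\delta)\ge P_1(j-1+\delta)\ge P_0(j-1-\delta)-w(j-1).$$

Lemma 2 therefore gives a directed attack with $e=\min\{d,w\}$. This $e$ is nondecreasing up to $m$ and has $e(m)=c$, so the attack is admissible and $h_m=F$. For $i>m$ we have $d(i)\le d(i-1)$, whence

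$$(q_{0,i}-q_{1,i})^+=\big(e(i)-e(i-1)\big)^+\le w(i)-w(i-1).$$

Summing in (8) gives $h_j\ge F-(w(j)-c)=d(m)-w(j)$ for all $m\le j\le n$.

*Optimality.* By (1) and (8), an admissible attack satisfies

$$2\min_{\boldsymbol t}P_E=1-e(m)-\sum_{i>m}(q_{0,i}-q_{1,i})^+=1-d(m)+h_n.$$

For our attack this equals $1-w(n)$. When $F=F^*$ we have $w(n)=\Delta$, so the attack is optimal by (3). ∎

*Remark 1:* The theorem in [2] adds that, if $H_i=H_j$, the equalities $q_{0,r}=q_{1,r}$ for $i<r\le j$ should be kept where possible. They are forced whenever the recursion drops at the next step. Indeed, suppose that $H_i=H_j>H_{j+1}$ and that an admissible attack with $h_m=F$ attains these three values. Then (8) gives $q_{0,r}\le q_{1,r}$ for $i<r\le j$. Equality holds in (10) for $h_{j+1}$ with $s=j+1$, and this gives the reverse inequalities.

*Remark 2:* In [2], the directions of movement are imposed explicitly within $R_0$ and across its boundary. The chain (23) there also presupposes the direction of $\boldsymbol A$ within $R_1$, since otherwise exchanging equal masses would increase $O_{0,j}$ without changing $\boldsymbol q_0$. Our upper bounds use directedness only through (7), so Theorem 2 also holds if $\boldsymbol B$ may move mass both ways within $R_1$. Theorem 1 places no restriction on directions.

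### C. Algorithm for the optimal strategies

The proof of Theorem 1 gives the following procedure, which replaces the two loops of [2].

1) Compute $P_0$, $P_1$, $\Delta$ and the threshold $j^*$.
2) Compute $Q_1$ and $Q_0$ from (6) with $w\equiv\Delta$.
3) If $p_{0,i}>0$, let $p_{0,i}a^*_{i,j}$ be the length of $(P_0(i-1),P_0(i)]\cap(Q_0(j-1),Q_0(j)]$. Otherwise leave symbol $i$ fixed. Obtain $\boldsymbol B^*$ from $P_1,Q_1$ in the same way.

Step 3 merges two sorted lists for each matrix. Hence the minimax error, the optimal rule and all nonzero entries of the attack take $O(n)$ arithmetic operations, for any $\delta$.

## V. Numerical Results

We first take the example of [2], in which $m=5$ and

$$\boldsymbol p_0=\tfrac1{103}[9,10,20,29,13,7,3,5,3,4],\qquad \boldsymbol p_1=\tfrac1{103}[8,7,3,8,6,16,20,21,7,7].$$

For $\delta=1$, the computation is as follows, in units of $1/103$.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
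|---|---|---|---|---|---|---|---|---|---|---|
| $P_0$ | 9 | 19 | 39 | 68 | 81 | 88 | 91 | 96 | 99 | 103 |
| $P_1$ | 8 | 15 | 18 | 26 | 32 | 48 | 68 | 89 | 96 | 103 |
| $g$ | −15 | −9 | −7 | 7 | 20 | 13 | −1 | −5 | −7 | −4 |
| $Q_0$ | 9 | 19 | 38 | 46 | 68 | 81 | 88 | 96 | 99 | 103 |
| $Q_1$ | 8 | 15 | 18 | 26 | 48 | 61 | 68 | 89 | 96 | 103 |
| $d$ | 1 | 4 | 21 | 42 | 49 | 40 | 23 | 7 | 3 | 0 |
| $e$ | 1 | 4 | 20 | 20 | 20 | 20 | 20 | 7 | 3 | 0 |

The last two rows show the clipping at $\Delta=20/103$. The minimax error is $83/206\approx0.4029$, as in [2].

Next, exchange the first and fourth entries of $\boldsymbol p_0$. For $\delta=1$ we get $\Delta=27/103$ and error $76/206\approx0.3689$, again as in [2]. For $\delta=2$ we get $\Delta=0$, and (6) gives

$$\boldsymbol q_0=\boldsymbol q_1=\tfrac1{103}[8,7,14,10,20,9,13,8,7,7].$$

The minimax error in this case is therefore $1/2$, which corrects the value $0.4854$ reported in [2].

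## VI. Conclusion

We have shown that, for PMFs that cross once, an optimal adversary clips the difference of the two CDFs at the level $\Delta$. A deterministic threshold rule is minimax, with error $(1-\Delta)/2$. The same construction with a variable level proves the recursion of Jin and Lai and attains all of its intermediate optima with one attack.
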